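# Asymptotic LQG Recovery without LQG Feasibility: Sharp Small-Noise Rates for Indirect Feedback Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect feedback stochastic model predictive control (SMPC) with a Kalman filter can reproduce the linear-quadratic-Gaussian (LQG) controller when that controller satisfies the chance constraints. We ask what remains of this property when it does not. We let the permitted violation probability $\varepsilon$ and the noise vanish together, so that the constraint tightening stays fixed. For half-space state and input constraints, any linear tube that fits strictly inside them, LQR terminal ingredients, and a sufficiently long horizon, we determine the excess cost over unconstrained LQG up to constant factors. It equals $\varepsilon^{\gamma+o(1)}$ with an explicit exponent. For one state constraint that LQG violates and minimum variance control satisfies strictly, we prove a lower bound over all causal policies. The bound is attained up to a constant if the constrained output has no real zero in $[1,\infty)$, or if the violation is sufficiently mild. For a minimum phase output, SMPC with a tube mixing LQG and minimum variance control attains the optimal exponent. For other outputs, every linear tube can fail to do so.

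## I. Introduction

Stochastic model predictive control (SMPC) enforces probabilistic constraints by splitting the state into a nominal part and an error, which is regulated by a tube controller. With indirect feedback, measurements enter the optimization only through its objective. Muntwiler, Wabersich, Miklos, and Zeilinger [1] combined this idea with a Kalman filter (KF), obtaining indirect output feedback SMPC (IOF-SMPC). They showed that, with the linear-quadratic regulator (LQR) as tube controller and no terminal constraint, the scheme coincides with the LQG controller whenever the latter is feasible.

If LQG is infeasible in steady state, a more aggressive tube can be used, and the optimization then undoes the tube's action as far as the nominal constraints permit. In this paper, we ask how much of the LQG performance is recovered in this way, which tube recovers the most, and whether any other policy does better.

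#### Related Work

Indirect feedback was introduced in [2], where the average cost is bounded by that of the tube controller. Recovery of a feasible LQR was shown in [3], and the loss caused by aggressive tubes is discussed qualitatively and numerically in [4]. The closest recent result [5, Cor. 5.4] places the average cost between those of the LQR and the tube controller, assuming that the LQR is feasible in steady state. Optimal linear controllers under chance constraints are designed in [6]. In our regime, every feasible affine policy exceeds the LQG cost by a fixed fraction (Remark 1), so comparisons with such policies cannot establish recovery.

Lu and Mo [7] bound the loss from switching to a fallback controller by a quantity that decays super-exponentially in the switching threshold. Their problem has no chance constraint. Small-risk scaling laws for static chance-constrained programs appear in [8], [9].

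We use several classical ideas. These are the prediction error decomposition of minimum variance control [10], the effect of unstable zeros on it [11], and the affine structure of achievable closed-loop responses [12]. Interpolation between gains is also familiar in deterministic MPC [13].

#### Contribution

We work in a joint small-noise and small-risk limit, with the KF initialized in steady state (Section II). For a fixed tube lying strictly inside the constraints, with LQR terminal ingredients and a long enough horizon, Theorem 1 gives the exact order of the excess cost of IOF-SMPC. In particular, its cost ratio to LQG tends to one even when LQG is infeasible.

Section IV treats a single state constraint lying strictly between the minimum variance and LQG tightenings. Theorem 2 gives a lower bound over all nonlinear and randomized policies, and a matching controller when there is no real zero in $[1,\infty)$ or the violation is mild. Theorem 3 identifies the best exponent among linear tubes. For minimum phase outputs, the best IOF-SMPC has the optimal excess cost up to an exactly determined power of $\ln(1/\varepsilon)$. The examples in Section V show that static gains can lose in the exponent, that all linear tubes can fail, and that the upper bound of Theorem 2 is false without its hypotheses.

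## II. Problem Formulation

We consider the system
$$x(k+1)=Ax(k)+Bu(k)+w_x(k),\qquad y(k)=Cx(k)+w_y(k),$$
with independent i.i.d. noises $w_x(k)\sim\mathcal N(0,\Sigma^{w_x}/q^2)$ and $w_y(k)\sim\mathcal N(0,\Sigma^{w_y}/q^2)$, where $q>0$. Let $Z$ be standard normal, with density $\varphi$ and tail $\bar\Phi(t)=\Pr(Z>t)$. We impose finitely many constraints
$$\Pr\big(H_j(x(k),u(k))>1\big)\le\varepsilon:=\bar\Phi(q)\qquad\text{for all }k\ge0, \tag{1}$$
where $H_j(x,u)$ is either $h_j^\top x$ or $h_j^\top u$. Probabilities are taken over the initial state and the noise.

We study $q\to\infty$, for which $q^2\sim2\ln(1/\varepsilon)$. Under this scaling, the KF gain and the tightened constraints of [1] do not depend on $q$. It therefore follows one fixed SMPC law through a family of problems. Equivalently, the noise is fixed and the constraint thresholds equal $q$.

**Assumption 1 (System and Initialization).** The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $Q,R,\Sigma^{w_x},\Sigma^{w_y}\succ0$. The initial state is independent of the noise and has distribution $\mathcal N(0,\Sigma^\Delta/q^2)$, where $\Sigma^\Delta/q^2$ is the steady-state filtering error covariance.

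Assumption 1 holds throughout. Let $P$ be the stabilizing solution of the LQR Riccati equation, and put
$$S=R+B^\top PB,\qquad K_0=-S^{-1}B^\top PA,\qquad A_0=A+BK_0.$$
A policy $\pi$ selects square-integrable inputs $u(k)$ measurable with respect to $\mathcal F_k$, the information in $y(1),\dots,y(k)$ and any independent randomization. It is *admissible* if it satisfies (1). Its cost is
$$J(\pi)=\limsup_{\bar N\to\infty}\frac1{\bar N}\,\mathbb E\Big(\|x(\bar N)\|_P^2+\sum_{k=0}^{\bar N-1}\big(\|x(k)\|_Q^2+\|u(k)\|_R^2\big)\Big).$$
The unconstrained minimum $J_{\rm LQG}$ is proportional to $q^{-2}$. We write $\mathcal E(\pi)=J(\pi)-J_{\rm LQG}$ for the *excess cost*, and $\mathcal E^\star$ for its infimum over admissible policies.

The letter $\beta$ denotes positive constants, independent of $q$ and time, that may change between occurrences. We write $f\lesssim g$ if $f\le\beta g$ for all large $q$, and $f\asymp g$ if also $g\lesssim f$. Standard deviation is denoted by $\operatorname{sd}$. We use the Gaussian estimates
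$$\bar\Phi(t)\sim\varphi(t)/t,\qquad \mathbb E(Z-t)_+^\alpha\asymp\varphi(t)\,t^{-\alpha-1}\qquad(t\to\infty), \tag{2}$$
the second of which is uniform in $\alpha\in[2,3]$.

## III. Closed-Loop Cost of Indirect Feedback SMPC

We first express the excess cost as a distance from the LQG trajectory. We then introduce the tubes and the MPC problem, and determine this distance in closed loop.

### A. State Estimator and Excess Cost

Under any policy, the KF estimate satisfies
$$\hat x(k+1)=A\hat x(k)+Bu(k)+\eta(k+1),\qquad \hat x(0)=0.$$
The corrections $\eta(k)\sim\mathcal N(0,\Sigma^\eta/q^2)$ are i.i.d., and $\eta(k+1)$ is independent of $\mathcal F_k$. The error $\Delta(k)=x(k)-\hat x(k)\sim\mathcal N(0,\Sigma^\Delta/q^2)$ is also independent of $\mathcal F_k$. Neither process depends on the policy [10].

Let $x^0,\hat x^0$ and $u^0=K_0\hat x^0$ denote the LQG closed loop driven by the same noise. Any controller can compute $\hat x^0$ from $\eta$. The deviations $d=x-x^0=\hat x-\hat x^0$ and $\nu=u-K_0\hat x$ obey
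$$d(k+1)=A_0d(k)+B\nu(k),\qquad d(0)=0. \tag{3}$$

**Lemma 1 (Excess Cost).** Every policy satisfies
$$\mathcal E(\pi)=\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{k<\bar N}\mathbb E\|\nu(k)\|_S^2\ \ge\ \frac1\beta\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{k<\bar N}\mathbb E\big(\|d(k)\|^2+\|u(k)-u^0(k)\|^2\big),$$
with $\beta$ independent of the policy.

*Proof.* The Riccati equation gives
$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-K_0x\|_S^2. \tag{4}$$
Summing (4) along $(\hat x,u)$ proves the equality, since the contributions of $\eta$ and $\Delta$ do not depend on the policy. The inequality follows from the finite $\ell^2$ gain of (3) and $u-u^0=K_0d+\nu$. ∎

**Remark 1 (Affine Policies).** Suppose LQG violates constraint $j$, so that $\sigma_0=\lim_k q\operatorname{sd}H_j(x^0(k),u^0(k))>1$. Under an admissible deterministic affine policy, $H_j(x(k),u(k))$ is Gaussian, and its mean $\mu_k$ and standard deviation $\varsigma_k$ satisfy $\mu_k+q\varsigma_k\le1$. Its mean square distance from the LQG value is at least $\mu_k^2+(\operatorname{sd}H_j(x^0(k),u^0(k))-\varsigma_k)^2$. By Cauchy–Schwarz, the limit inferior of this expression is at least $(\sigma_0-1)^2/(1+q^2)$. Hence $\mathcal E(\pi)\gtrsim J_{\rm LQG}$.

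### B. Tubes and Constraint Tightening

**Definition 1 (Linear Tube).** A linear tube is a finite-dimensional system
$$\xi(k+1)=F\xi(k)+E_\eta\eta(k+1),\qquad \xi(0)=0,\qquad \hat e=E_x\xi,\qquad\tilde u=E_u\xi,$$
with $F$ Schur stable, $E_xF=AE_x+BE_u$, and $E_xE_\eta=I$.

The error is $e=\hat e+\Delta$. The nominal variables $z=x-e$ and $v=u-\tilde u$ then satisfy $z(k+1)=Az(k)+Bv(k)$ with $z(0)=0$.

The tube of [1] has $\xi=\hat e$ and $\tilde u=K\hat e$. We also use the *two-gain tube*
$$\hat e=(1-a)\hat x^0+a\hat x^K,\qquad \tilde u=(1-a)K_0\hat x^0+aK\hat x^K, \tag{5}$$
where $\hat x^K(k+1)=(A+BK)\hat x^K(k)+\eta(k+1)$, $\hat x^K(0)=0$, and $K$ is stabilizing. It adds no decision variables to the MPC problem.

Define
$$c_{j,k}=q\operatorname{sd}H_j(e(k),\tilde u(k)),\qquad m_{j,k}=q\operatorname{sd}H_j\big(x^0(k)-e(k),\,u^0(k)-\tilde u(k)\big).$$
The first quantity is the tightening of [1], and the second measures the mismatch between the tube and LQG. Both are independent of $q$ and nondecreasing in $k$. We denote their limits by $c_j$ and $m_j$.

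**Lemma 2 (Cost of a Tube).** Suppose a policy satisfies $H_j(z(k),v(k))\le1-c_{j,k}$ almost surely for all $k$. Then it satisfies constraint $j$ in (1), and
$$\beta\,\mathcal E(\pi)\ge\mathbb E\big(m_jZ/q+c_j-1\big)_+^2, \tag{6}$$
with $\beta$ independent of the policy and the tube.

*Proof.* A violation requires $H_j(e,\tilde u)>c_{j,k}$, which has probability at most $\varepsilon$. Since $(z,v)=(d,u-u^0)+(x^0-e,u^0-\tilde u)$, we also have
$$|H_j(d,u-u^0)|\ge\big(H_j(x^0-e,u^0-\tilde u)+c_{j,k}-1\big)_+.$$
The second moment of the right-hand side converges to the expectation in (6). Lemma 1 completes the proof. ∎

### C. MPC Formulation

At time $k$, IOF-SMPC solves
$$
\begin{aligned}
\min_{v_0,\dots,v_{N-1}}\quad&\|\bar x_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\bar x_i\|_Q^2+\|\bar u_i\|_R^2\big)\\
\text{s.t.}\quad&\bar x_i=z_i+E_xF^i\xi(k),\qquad \bar u_i=v_i+E_uF^i\xi(k),\\
&z_{i+1}=Az_i+Bv_i,\qquad z_0=z(k),\qquad z_N\in\mathbb Z_f,\\
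&H_j(z_i,v_i)\le1-c_{j,k+i}\quad\text{for all }j\text{ and }0\le i<N,
\end{aligned} \tag{7}
$$
and applies $u(k)=v_0^*+\tilde u(k)$. We call this policy $\pi_{\rm MPC}$. For a static tube gain, it is the scheme of [1] with the Riccati terminal weight.

**Assumption 2 (Tube and Terminal Set).** We have $c_j<1$ for all $j$. The terminal set is a polyhedron $\mathbb Z_f=\{z:f_l^\top z\le1\ \forall l\}$, with $A_0\mathbb Z_f\subseteq\mathbb Z_f$ and $H_j(z,K_0z)\le1-c_j$ on $\mathbb Z_f$.

Such a set exists whenever all $c_j<1$. One choice is the maximal output admissible set inside a box around the origin [14].

### D. Closed-Loop Performance

If LQG violates constraint $j$, the triangle inequality gives $c_j+m_j>1$. Under Assumption 2, this forces $m_j>0$.

**Theorem 1 (Exact Order for IOF-SMPC).** Fix a linear tube and a terminal set satisfying Assumption 2, with $m_j>0$ for some $j$. Put
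$$\gamma=\min_{j:\,m_j>0}\Big(\frac{1-c_j}{m_j}\Big)^2. \tag{8}$$
There is an $N_0$, independent of $q$, such that for each fixed $N\ge N_0$, problem (7) is recursively feasible, $\pi_{\rm MPC}$ is admissible for every $q>0$, and
$$\mathcal E(\pi_{\rm MPC})\asymp q^{-5}e^{-\gamma q^2/2}\qquad(q\to\infty).$$

*Proof.* We use Hoffman's bound [15]: if $\{\mu:M\mu\le b\}$ is nonempty, its distance from the origin is at most $\beta\|(-b)_+\|$, where $\beta$ depends only on $M$ and the norms.

*Step 1: feasibility and the lower bound.* Write $\mu_i=v_i-K_0z_i$. The constraints in (7) take the form
$$M_1\boldsymbol\mu+M_2z(k)\le b(k), \tag{9}$$
where $b(k)\ge b_\infty>0$ and the entries of $b_\infty$ are $1-c_j$ or $1$. At time zero, $\boldsymbol\mu=0$ is feasible. By Assumption 2, the shifted solution $(\mu_1^*,\dots,\mu_{N-1}^*,0)$ is feasible at the next time. Lemma 2 now gives (1) and, together with (2), the lower bound.

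*Step 2: a pathwise stability bound.* Put $\nu_i=\bar u_i-K_0\bar x_i=\mu_i+\phi_i$, where $\phi_i=(E_u-K_0E_x)F^i\xi(k)$. Equip sequences with the norm $\|\boldsymbol\mu\|_S^2=\sum_i\|\mu_i\|_S^2$. By (4), the objective of (7) equals $\|\hat x(k)\|_P^2+\|\boldsymbol\mu+\boldsymbol\phi\|_S^2$. Thus $\boldsymbol\mu^*$ is the projection of $-\boldsymbol\phi$ onto (9).

Let $\boldsymbol\mu^\circ$ be the projection of the origin, and define $V(k)=\|z(k)\|_P^2+\|\boldsymbol\mu^\circ\|_S^2$. Projections are nonexpansive, so $\|\boldsymbol\mu^*-\boldsymbol\mu^\circ\|_S\le\|\boldsymbol\phi\|_S$. Hoffman's bound and $b(k)>0$ give $V(k)\le\beta_1\|z(k)\|_Q^2$ for a constant $\beta_1\ge1$. Using the shifted solution and (4), we obtain
$$
\begin{aligned}
V(k+1)&\le\|z(k)\|_P^2+\|\boldsymbol\mu^*\|_S^2-\|z(k)\|_Q^2\\
&\le\big(\sqrt{V(k)}+\|\boldsymbol\phi\|_S\big)^2-V(k)/\beta_1\\
&\le\Big(1-\frac1{2\beta_1}\Big)V(k)+(1+2\beta_1)\|\boldsymbol\phi\|_S^2.
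\end{aligned}
$$
Since $V(0)=0$ and $F,A_0$ are stable, there is a $\lambda\in(0,1)$ such that
$$\|z(k)\|^2+\|\xi(k)\|^2+\|\hat x^0(k)\|^2\le\beta Y(k),\qquad Y(k):=\sum_{t=1}^k\lambda^{k-t}\|\eta(t)\|^2. \tag{10}$$
In particular, the inputs are square-integrable. Increasing $\lambda$ if necessary, choose a norm $|\cdot|$ with $|A_0x|\le\lambda|x|$.

*Step 3: comparison with LQG.* Substituting $\boldsymbol\mu=\boldsymbol\nu-\boldsymbol\phi$ and $z=d+\hat x^0-\hat e$ turns (9) into
$$M_1\boldsymbol\nu+M_2d(k)+\omega(k)\le b(k).$$
The vector $\omega(k)$ is centered Gaussian and linear in $(\hat x^0(k),\xi(k))$. Its stage entries are the conditional expectations, given $\mathcal F_k$, of $H_j(x^0-e,u^0-\tilde u)$ at time $k+i$. Their standard deviations are at most $m_j/q$. Its terminal entries are $f_l^\top(A_0^N\hat x^0(k)-E_xF^N\xi(k))$. Choose $N_0$ so that these have standard deviation at most $1/(q\sqrt\gamma)$ for all $k$ and all $N\ge N_0$.

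Each entry of $\omega(k)$ then has its threshold in $b_\infty$ at least $q\sqrt\gamma$ standard deviations above zero. By (2), the variable $X(k)=\|(\omega(k)-b_\infty)_+\|$ satisfies
$$\sup_k\mathbb EX(k)^\alpha\lesssim q^{-2\alpha-1}e^{-\gamma q^2/2},\qquad\alpha\in[2,3]. \tag{11}$$

The optimizer $\boldsymbol\nu^*$ is the feasible point of least norm, and $\nu(k)=\nu_0^*$. Hoffman's bound therefore gives
$$\|\nu(k)\|\le\beta\big(|d(k)|+X(k)\big). \tag{12}$$
By (10) and $b_\infty>0$, there is also a $\delta>0$ such that $\boldsymbol\nu=0$ is feasible whenever $Y(k)\le\delta$. We may thus multiply the right-hand side of (12) by $\mathbf 1\{Y(k)>\delta\}\le\min\{1,Y(k)/\delta\}$. With (3), this yields
$$|d(k+1)|\le\lambda e^{\beta_2Y(k)}|d(k)|+\beta X(k)$$
for a constant $\beta_2$. Iterating,
$$|d(k+1)|\le\beta\sum_{i=0}^k\lambda^{k-i}D_{i,k}X(i),\qquad D_{i,k}=\exp\Big(\beta_2\sum_{l=i+1}^kY(l)\Big). \tag{13}$$

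*Step 4: moments.* We can write $\sum_{l=i+1}^kY(l)=\sum_ta_t\|\eta(t)\|^2$, with $0\le a_t\le1/(1-\lambda)$ and $\sum_ta_t\le(k-i)/(1-\lambda)$. Let $\alpha'=\delta'q^2$, where $\delta'>0$ satisfies $4\delta'\beta_2\|\Sigma^\eta\|\le1-\lambda$. Independence and the inequality $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ give
$$\mathbb ED_{i,k}^{\alpha'}=\prod_t\det(I-2\delta'\beta_2a_t\Sigma^\eta)^{-1/2}\le e^{\beta(k-i)}.$$
Hence $\|D_{i,k}\|_{L^{\alpha'}}\le e^{\beta(k-i)/q^2}$.

Define $\alpha$ by $1/\alpha+1/\alpha'=1/2$. For large $q$, we have $\alpha\in[2,3]$ and $\lambda e^{\beta/q^2}\le(1+\lambda)/2$. Applying the inequalities of Minkowski and Hölder to (13), and then (11), gives
$$\sup_k\mathbb E|d(k)|^2\lesssim\sup_k\|X(k)\|_{L^\alpha}^2\lesssim q^{-4}\big(q^{-1}e^{-\gamma q^2/2}\big)^{1-2/\alpha'}\lesssim q^{-5}e^{-\gamma q^2/2}.$$
The last step holds because $\alpha'$ is proportional to $q^2$. The upper bound follows from (11), (12), and Lemma 1. ∎

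**Remark 2 (The LQR Tube).** The tube used for exact recovery in [1] has $m_j=0$. If LQG is infeasible, then $c_j>1$ for some $j$, and (6) keeps the excess cost bounded away from zero. Its cost ratio to LQG therefore diverges, whereas the ratio tends to one for every tube in Theorem 1.

## IV. Relation to Optimal Constrained LQG

In this section, (1) consists of a single state constraint, $\Pr(h^\top x(k)>1)\le\varepsilon$. We assume that the relative degree $r=\min\{i\ge1:h^\top A^{i-1}B\ne0\}$ is finite.

### A. Prediction of the Constrained Output

Define the row vector
$$G(\zeta)=\sum_{i\ge0}G_i\zeta^i=h^\top A_0^{r-1}(I-\zeta A_0)^{-1}B.$$
It has no pole in the closed unit disc, and $G(0)\ne0$. A number $z_0$ with $|z_0|\ge1$ is a *zero* of the constrained output if $G(1/z_0)=0$. These are the invariant zeros of $(A,B,h^\top)$ in that region. The output is *minimum phase* if there are none.

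By (3), every policy satisfies
$$h^\top x(k+r)=p(k)+\sum_{i=0}^kG_i\nu(k-i)+n(k), \tag{14}$$
where the sum equals $h^\top d(k+r)$ and
$$p(k)=h^\top A_0^r\hat x^0(k),\qquad n(k)=h^\top\Delta(k+r)+\sum_{i=0}^{r-1}h^\top A^i\eta(k+r-i).$$
The first two terms in (14) are $\mathcal F_k$-measurable, while $n(k)$ is independent of $\mathcal F_k$. Put
$$\sigma_{\rm mv}=q\operatorname{sd}n(k)>0,\qquad \sigma_0=\lim_kq\operatorname{sd}h^\top x^0(k).$$
These are the tightenings of minimum variance control, without a stability requirement, and of LQG. LQG is infeasible exactly when $\sigma_0>1$. Its stationary violation probability is $\varepsilon^{1/\sigma_0^2+o(1)}$.

For $0<\sigma<1<\sigma_0$, define
$$\rho=\sqrt{\sigma_0^2-\sigma^2},\qquad\chi=\sqrt{\sigma_0^2-1},\qquad s=s(\sigma)=\frac{\rho-\sigma\chi}{\sigma_0^2},\qquad\bar s=\frac{\sigma+\rho\chi}{\sigma_0^2}. \tag{15}$$
The function $s(\sigma)$ is positive and strictly decreasing. Direct calculation gives
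$$s^2+\bar s^2=1,\qquad\rho s+\sigma\bar s=1,\qquad\rho\bar s-\sigma s=\chi. \tag{16}$$

### B. Optimal Excess Cost

**Theorem 2 (Exact Order over All Policies).** Let $\sigma_{\rm mv}<1<\sigma_0$, and put
$$\gamma^\star=s(\sigma_{\rm mv})^2,\qquad\kappa=\sigma_{\rm mv}\,s(\sigma_{\rm mv})/\chi.$$
Then
$$\mathcal E^\star\gtrsim q^{-5-\kappa}e^{-\gamma^\star q^2/2}. \tag{17}$$
The reverse inequality also holds in each of the following cases:

(a) The constrained output has no real zero in $[1,\infty)$.

(b) We have $\sigma_0<\bar\sigma$, where $\bar\sigma>1$ depends only on the data in Assumption 1 and the direction of $h$.

*Proof.* Use (15) with $\sigma=\sigma_{\rm mv}$. Then $p(k)$ is centered Gaussian with standard deviation $\rho_k/q$, where $\rho_k\uparrow\rho$. For a fixed $\Lambda\in\mathbb R$, set
$$t=sq+\frac{\sigma(\ln q+\Lambda)}{\chi q},\qquad t_\pm=\frac{q-\rho t\pm1/q}{\sigma}.$$
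Expanding with (16) gives
$$t^2=s^2q^2+2\kappa(\ln q+\Lambda)+o(1),\qquad t^2+t_\pm^2=q^2-2\ln q-2\Lambda\pm2\bar s/\sigma+o(1).$$
Since $t\sim sq$ and $t_\pm\sim\bar sq$, it follows from (2) that
$$\bar\Phi(t)\asymp q^{-1-\kappa}e^{-\gamma^\star q^2/2},\qquad \frac{\bar\Phi(t)\bar\Phi(t_\pm)}{\varepsilon}\longrightarrow\frac{e^{\Lambda\mp\bar s/\sigma}}{\sqrt{2\pi}\,s\bar s}. \tag{18}$$

*Lower bound.* Choose $\Lambda$ so that $\bar\Phi(t)\bar\Phi(t_+)\ge2\varepsilon$ for large $q$. For an admissible policy, consider the $\mathcal F_k$-measurable events
$$\Omega_k=\{p(k)\ge\rho t/q\},\qquad\Omega_k'=\{h^\top d(k+r)<-q^{-2}\}.$$
On $\Omega_k\setminus\Omega_k'$, equation (14) shows that $n(k)>\sigma t_+/q$ causes a violation. By independence,
$$\Pr(\Omega_k\setminus\Omega_k')\le\varepsilon/\bar\Phi(t_+)\le\bar\Phi(t)/2.$$
Since $\Pr(\Omega_k)\to\bar\Phi(t)$, we obtain $\liminf_k\mathbb E(h^\top d(k))^2\ge q^{-4}\bar\Phi(t)/2$. Lemma 1 and (18) prove (17).

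*A clipping controller.* Let $\ell(\zeta)=\sum_i\ell_i\zeta^i$ be a real rational column without poles in the closed unit disc, such that $G(\zeta)\ell(\zeta)=\sum_ig_i\zeta^i$ has $g_0=1$. We choose it below, independently of $q$. With $\bar\theta=2(\sigma_0-1)$, apply
$$\theta(k)=\min\big\{(p(k)-\rho t/q)_+,\ \bar\theta\big\},\qquad u(k)=K_0\hat x(k)-\sum_{i=0}^k\ell_i\theta(k-i). \tag{19}$$
For any fixed $\Lambda$, Lemma 1 and Minkowski's inequality bound the excess cost by
$$\beta\sup_k\mathbb E\theta(k)^2\lesssim q^{-2}\,\mathbb E(Z-t)_+^2\asymp q^{-4}\bar\Phi(t).$$
By (18), this is the required order. It remains to prove admissibility for large $q$.

At times before $r$, the output $h^\top x$ is unaffected by the input and has standard deviation at most $\sigma/q$, so (1) holds. At later times,
$$h^\top x(k+r)=p(k)-\theta(k)+n(k)-\sum_{i=1}^kg_i\theta(k-i). \tag{20}$$
We claim that a sufficiently negative $\Lambda$ gives
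$$\sup_k\Pr\big(p(k)-\theta(k)+n(k)>1-q^{-2}\big)\le\varepsilon/2 \tag{21}$$
for all large $q$.

Indeed, $p-\theta=\max\{\min(p,\rho t/q),\,p-\bar\theta\}$. The second branch contributes at most $\bar\Phi\big(q(1+\bar\theta-q^{-2})/\sigma_0\big)=o(\varepsilon)$. For the first branch, write $p=\rho_kZ_1/q$ and $n=\sigma Z_2/q$, with independent standard normals. The case $Z_1\le0$ contributes at most $\bar\Phi((q-1/q)/\sigma)=o(\varepsilon)$. If $Z_1>0$, the event implies
$$a_1:=Z_2-t_->0,\qquad a_2:=\rho(Z_1-t)+\sigma a_1>0.$$
Convexity of the square gives the density bound
$$\varphi(Z_1)\varphi(Z_2)\le\varphi(t)\varphi(t_-)\exp\big(-ta_2/\rho-(t_--\sigma t/\rho)a_1\big).$$
By (16), $t_--\sigma t/\rho\sim\chi q/\rho$. Integrating over $a_1,a_2>0$, with Jacobian $1/\rho$, bounds the probability by
$$\frac{\varphi(t)\varphi(t_-)}{t\,(t_--\sigma t/\rho)}\sim\frac{\rho\bar s}{\chi}\,\bar\Phi(t)\bar\Phi(t_-).$$
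By (18), we can make this smaller than $\varepsilon/4$ through the choice of $\Lambda$. This proves (21). We now control the last sum in (20).

*Case (a).* The polynomial $\psi(\zeta)=\det(I-\zeta A_0)^2\,G(\zeta)G(\zeta)^\top$ is positive on $[0,1]$. Factor it as $\psi_1\psi_2$, where $\psi_1$ collects the roots in $(1,\infty)$ and $\psi_2(0)=1$. Then $\psi_2>0$ on $[0,\infty)$.

By Pólya's theorem [16, Thm. 56], a polynomial that is positive on $[0,\infty)$ has nonnegative coefficients after multiplication by $(1+\zeta)^{M}$, for some integer $M$. With this $M$ for $\psi_2$, choose
$$\ell(\zeta)=G(\zeta)^\top\det(I-\zeta A_0)^2(1+\zeta)^{M}/\psi_1(\zeta).$$
Then $G\ell=(1+\zeta)^{M}\psi_2$, so $g_0=1$ and all $g_i\ge0$. Earlier corrections can only lower (20), and (21) gives admissibility.

*Case (b).* Choose the constant column $\ell=G_0^\top/\|G_0\|^2$, and put $\Gamma=\sum_{i\ge1}|g_i|$. Since $g_i$ decays geometrically, there is an $M=O(\ln q)$ with $\bar\theta\sum_{i>M}|g_i|\le q^{-2}$.

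Suppose (20) exceeds one but the event in (21) does not occur. Then $p(k-i)>\rho t/q$ for some $1\le i\le\min(M,k)$, and also $p(k)+n(k)>1-\Gamma\bar\theta$. For any $\tau>0$, this implies
$$W_{i,k}:=\frac{q(p(k)+n(k))}{\sigma_0}+\tau\frac{q\,p(k-i)}{\rho}>q\,\frac{1-\Gamma\bar\theta}{\sigma_0}+\tau t. \tag{22}$$

Let $\alpha$ be the supremum of the stationary autocorrelations of $p$ over positive lags. These autocorrelations tend to zero. None equals one, since it would then equal one at all multiples of that lag. Hence $\alpha<1$. With $\tilde\rho=\rho/\sigma_0$, the centered Gaussian $W_{i,k}$ has variance at most its stationary value, and thus at most
$$v_\tau:=1+\tau^2+2\tau\tilde\rho\alpha.$$
Fix $\tau>0$ small enough that $(1+\tau\tilde\rho)^2>v_\tau$.

Rescaling $h$ leaves $\Gamma,\alpha,\tilde\rho$ unchanged. As $\sigma_0\downarrow1$ under this rescaling, $\bar\theta\to0$ and $s\to\tilde\rho$. There is therefore a $\bar\sigma>1$ such that
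$$\frac{1-\Gamma\bar\theta}{\sigma_0}+\tau s>\sqrt{v_\tau}\qquad\text{whenever }1<\sigma_0<\bar\sigma.$$
For such $\sigma_0$ and large $q$, each event (22) has probability at most $\bar\Phi((1+\delta)q)$, with $\delta>0$ independent of $i,k,q$. Their union over $i\le M$ has probability $o(\varepsilon)$. Together with (21), this proves admissibility. ∎

### C. Optimal Tube

We drop the constraint index and let $\sigma_{\rm lin}$ be the infimum of $c$ over all linear tubes. By (14), $\sigma_{\rm mv}\le\sigma_{\rm lin}\le\sigma_0$.

**Theorem 3 (Best Linear Tube).** Let $\sigma_0>1$.

(i) Consider any policy that enforces $h^\top z(k)\le1-c_k$ almost surely at all times for some linear tube, which may depend on $q$. Uniformly over such policies and tubes,
$$\mathcal E(\pi)\gtrsim\begin{cases}q^{-5}e^{-s(\sigma_{\rm lin})^2q^2/2},&\sigma_{\rm lin}<1,\\ q^{-2},&\sigma_{\rm lin}\ge1.\end{cases}$$

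(ii) Let $\sigma_{\rm lin}<1$, and evaluate (15) at $\sigma=\sigma_{\rm lin}$. Take the two-gain tube (5) with $a=\chi/(\rho\bar s)$ and with $K$ the LQR gain for the weights $(Q+\tau hh^\top,R)$. It has $c<1$ for large $\tau$, and its exponent (8) tends to $s(\sigma_{\rm lin})^2$ as $\tau\to\infty$.

(iii) If the output is minimum phase and $\sigma_{\rm mv}<1$, then $\sigma_{\rm lin}=\sigma_{\rm mv}$. Mixing LQG and a minimum variance tube with the same weight $a$ gives $\gamma=\gamma^\star$. With terminal set and horizon as in Theorem 1,
$$\mathcal E(\pi_{\rm MPC})\asymp q^\kappa\,\mathcal E^\star\asymp\big(\ln(1/\varepsilon)\big)^{\kappa/2}\,\mathcal E^\star.$$
No linear tube improves this order.

*Proof.* Associate with each tube the square-summable sequence $T$ consisting of $(h^\top\Sigma^\Delta h)^{1/2}$ followed by the rows $h^\top E_xF^iE_\eta(\Sigma^\eta)^{1/2}$, $i\ge0$. If $T_0$ belongs to LQG, then $c=\|T\|$ and $m=\|T-T_0\|$.

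Stacking the states of two tubes shows that these sequences form an affine set. Let $T_{\rm lin}$ be the point of least norm in its closure. With $\sigma=\sigma_{\rm lin}$ and $\delta_T=\|T-T_{\rm lin}\|$, orthogonality gives $c^2=\sigma^2+\delta_T^2$.

(i) We always have $c+m\ge\sigma_0$. If $c\ge1$ and $q\ge1$, restricting (6) to $Z\ge1$ gives $\beta\mathcal E(\pi)\ge\bar\Phi(1)(\sigma_0-1)^2/q^2$, which suffices in both cases.

If $c<1$, then $\sigma<1$ and $m\ge\sigma_0-1$. Moreover, $\|T_0-T_{\rm lin}\|=\rho$, so $m\ge\rho-\delta_T$. Cauchy–Schwarz and (16) yield
$$c+sm\ge(\bar s\sigma+s\delta_T)+s(\rho-\delta_T)=1. \tag{23}$$
The right-hand side of (6) is therefore at least $(\sigma_0-1)^2q^{-2}\,\mathbb E(Z-sq)_+^2$. Now apply (2).

(ii) For $T=(1-a)T_0+aT_{\rm lin}$, we have $\delta_T=\sigma s/\bar s$, $c=\sigma/\bar s$, and $m=\chi/\bar s$. Equality holds in (23), so $c<1$ and $(1-c)/m=s$.

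Let $T_\tau$ belong to the stated LQR gain. Its optimality for the modified cost implies
$$\tau\|T_\tau\|^2\le q^2J(\pi_T)+\tau\|T\|^2$$
for every tube, where $\pi_T$ applies $u=\tilde u$. Hence $\|T_\tau\|\to\sigma_{\rm lin}$, and orthogonality gives $T_\tau\to T_{\rm lin}$. The claim follows by continuity.

(iii) The entries of $G$ have no common zero in the closed unit disc. Bézout's identity for their numerators gives a real rational $\ell$, without poles there, such that $G\ell=1$. The policy $\nu(k)=-\sum_{i\le k}\ell_ip(k-i)$ defines a linear tube, whose state consists of $\hat x^0$, $d$, and the state of the filter $\ell$. By (14), its output is $h^\top x(k+r)=n(k)$.

Thus $\sigma_{\rm lin}=\sigma_{\rm mv}$, and $T_{\rm lin}$ is attained. The mixture in (ii) is then itself a tube and has $\gamma=\gamma^\star$. Theorems 1 and 2(a) give the stated order, and (i) shows that it cannot be improved. ∎

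## V. Numerical Examples

The values below are evaluations of the preceding formulas. No simulation is involved.

*Static gains lose in the exponent.* Let $A=B=C=Q=h=1$, $R=600$, $\Sigma^{w_x}=0.0784$, and $\Sigma^{w_y}=0.1568$. Then $K_0=-0.04$, $\sigma_0^2=1.0784$, and $\sigma_{\rm mv}^2=0.1568$. Theorem 2 gives $\gamma^\star\approx0.620$ and $\kappa\approx1.11$.

| Tube | $c$ | $m$ | Exponent $\gamma$ |
|---|---|---|---|
| LQR, $K=-0.04$ | 1.038 | 0 | excess cost does not vanish |
| $K=-0.1$ | 0.701 | 0.510 | 0.345 |
| $K=-0.6$ | 0.414 | 0.916 | 0.409 |
| Minimum variance, $K=-1$ | 0.396 | 0.960 | 0.396 |
| Two-gain, $K=-1$, $a\approx0.473$ | 0.642 | 0.454 | 0.620 |

No static gain attains $\gamma^\star$. Equality in (23) forces the response from $\eta$ to $\hat e$ to be $1,\ (1-a)0.96,\ (1-a)0.96^2,\dots$, which is not geometric.

*All linear tubes can fail.* Let
$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=Q=I,\quad R=1,$$
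with $\Sigma^{w_x}=\operatorname{diag}(0.3,0.025)$ and $\Sigma^{w_y}=0.06I$. Then $K_0=0$, and $\Sigma^\eta$ is diagonal with first entry $1/4$. For $h=(1,2)^\top$, we have $G(\zeta)=1+2\zeta$, $\sigma_{\rm mv}^2=0.6$, and $\sigma_0^2=1.6$. The only zero is $-2$, so Theorem 2(a) gives
$$\mathcal E^\star\asymp q^{-21/4}e^{-q^2/32}.$$
For a linear tube, let $U(\zeta)$ be the transfer function from $\eta_1$ to $\tilde u$. The predictable part of (14) has response $2+(1+2\zeta)U(\zeta)$ to $\eta_1$. This equals $2$ at $\zeta=-1/2$, so Cauchy–Schwarz bounds the sum of its squared coefficients below by $3$. Therefore $\sigma_{\rm lin}^2\ge0.6+3/4>1$. By Theorem 3(i), every linear tube loses at least a fixed fraction of $J_{\rm LQG}$, while the relative loss of (19) vanishes.

*The upper bound needs its hypotheses.* Keep this system and take $h=1.1\,(1,-2)^\top$. The zero is now $2$, and $\sigma_{\rm mv}^2=0.726<1<\sigma_0^2=1.936$. We show that $\mathcal E^\star$ does not even tend to zero.

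For $k\ge1$, equation (14) reads $h^\top x(k+1)=1.1\,\mu(k)+n(k)$, where $\mu(k)=u(k)-2u(k-1)-2\eta_1(k)$. The event $\Omega=\{\eta_1(k)\le-0.3\}$ has probability $\bar\Phi(0.6q)$. For every admissible policy and $i\ge0$, independence of $n(k+i)$ gives
$$\Pr\big(\Omega\cap\{\mu(k+i)>0.295\}\big)\le\varepsilon/\bar\Phi(0.793q).$$
Put $M=\lceil q^2\rceil$. Since $0.6^2+0.793^2<1$, the sum of these bounds over $i<M$ is $o(\Pr(\Omega))$. Conditionally on $\Omega$, with probability tending to one uniformly in $k$ and the policy,
$$2^{-M}u(k+M-1)-u(k-1)=\sum_{i=0}^{M-1}\big(2^{-i-1}\mu(k+i)+2^{-i}\eta_1(k+i)\big)\le-0.004.$$
For large $q$, one of the events $u(k-1)\ge0.002$ and $|u(k+M-1)|\ge0.002\cdot2^M$ therefore has conditional probability at least $1/3$. The input $u(k-1)$ is independent of $\Omega$, and $4^M\Pr(\Omega)\ge1$. Hence
$$\mathbb Eu(k-1)^2+\mathbb Eu(k+M-1)^2\ge0.002^2/3\qquad\text{for all }k\ge1.$$
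Since $\nu=u$, Lemma 1 gives $\mathcal E^\star\gtrsim1$.

## VI. Conclusion

In the small-noise limit with fixed tightening, IOF-SMPC recovers the LQG cost even when LQG is infeasible, provided that the tube lies strictly inside the constraints and the terminal ingredients and horizon are chosen as in Theorem 1. The rate is set by the nominal slack divided by the mismatch between the tube and LQG. For one minimum phase state constraint with $\sigma_{\rm mv}<1<\sigma_0$, an explicit mixture of LQG and minimum variance control attains the best exponent of any causal policy. We have not determined the optimal order over all policies for several constraints, for input constraints, or for strong violations with a real zero in $[1,\infty)$.
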